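# Ali's Fixed Point, Equilibrium and Variational Inequality Scheme: A Short Proof for Interior Step Sizes and an Exact Criterion on the Closed Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali (2009) stated a strong convergence theorem for approximating a common solution, assumed to exist, of countably many nonexpansive fixed point problems, a monotone equilibrium problem, and a variational inequality for a $\mu$-Lipschitzian, relaxed $(\lambda,\gamma)$-cocoercive map. For step sizes in a compact subinterval of $(0,\,2(\gamma-\lambda\mu^2)/\mu^2)$, we derive the theorem from one distance estimate and drop three of its five control conditions. The printed statement also admits the two endpoints, and we show that it is false at each. On the closed interval, the same estimate gives a necessary and sufficient condition on the parameters for convergence on all admissible problems.

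## 1. Introduction

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection onto $K$. Given $\lambda,\gamma,\mu>0$, a map $B:K\to H$ is *$\mu$-Lipschitzian* if

$$\|Bx-By\|\le\mu\|x-y\|\quad\forall x,y\in K, \tag{1.1}$$

and *relaxed $(\lambda,\gamma)$-cocoercive* if

$$\langle Bx-By,x-y\rangle\ge-\lambda\|Bx-By\|^2+\gamma\|x-y\|^2\quad\forall x,y\in K. \tag{1.2}$$

A $1$-Lipschitzian map is *nonexpansive*. We write $\kappa:=\gamma-\lambda\mu^2$.

The variational inequality for $B$ and the equilibrium problem for a bifunction $G:K\times K\to\mathbb R$ have the solution sets

$$\begin{aligned}
\mathrm{VI}(K,B)&=\{p\in K:\langle Bp,\eta-p\rangle\ge0\ \ \forall\eta\in K\},\\
\mathrm{EP}(G)&=\{p\in K:G(p,\eta)\ge0\ \ \forall\eta\in K\}.
\end{aligned}$$

We call $G$ *monotone* if $G(x,y)+G(y,x)\le0$ for all $x,y\in K$.

Let $T_i:K\to H$, $i\ge1$, be nonexpansive, let $B$ satisfy (1.1) and (1.2), and suppose that

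$$F:=\bigcap_{i\ge1}\mathrm{Fix}(T_i)\cap\mathrm{EP}(G)\cap\mathrm{VI}(K,B)\neq\emptyset. \tag{1.3}$$

Ali [1] studied sequences $\{x_n\}\subset H$ and $\{y_n\}\subset K$ obtained from $x_1,u\in H$ by

$$\begin{gathered}
G(y_n,\eta)+\frac1{r_n}\langle\eta-y_n,y_n-x_n\rangle\ge0\quad\forall\eta\in K,\\
x_{n+1}=\alpha_nu+(1-\delta)(1-\alpha_n)x_n+\delta\sum_{i\ge1}\sigma_{i,n}T_iP_K(y_n-s_nBy_n),
\end{gathered} \tag{1.4}$$

where

$$\delta\in(0,1),\quad r_n>0,\quad s_n\ge0,\quad\alpha_n,\sigma_{i,n}\in[0,1],\quad\sum_{i\ge1}\sigma_{i,n}=1-\alpha_n. \tag{1.5}$$

In [1], $G$ is monotone, zero on the diagonal, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. Theorem 3.1 of [1] asserts that $x_n$ and $y_n$ converge strongly to $P_Fu$ under the conditions

- (C1) $\alpha_n\to0$;
- (C2) $\sum_n\alpha_n=\infty$;
- (C3) $\{s_n\}\subset[a,b]$ with $0\le a\le b\le2\kappa/\mu^2$;
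- (C4) $|s_{n+1}-s_n|$, $|r_{n+1}-r_n|$ and $\sum_i|\sigma_{i,n+1}-\sigma_{i,n}|$ tend to $0$;
- (C5) $\liminf_nr_n>0$.

Read literally, this assertion is false: it fails for $s_n\equiv0$ and for $s_n\equiv2\kappa/\mu^2$ (Corollary 3.3 below). The passage from (3.24) to (3.25) in [1] divides by $s_n(2\kappa/\mu^2-s_n)$ and tacitly takes this quantity to be bounded away from zero. The condition used there is therefore

- (C3′) $\{s_n\}\subset[a,b]$ with $0<a\le b<2\kappa/\mu^2$.

The proof in [1] first obtains $\|x_{n+1}-x_n\|\to0$ from Suzuki's lemma and shows that several residuals vanish. It then identifies weak cluster points through Opial's condition and maximal monotonicity, and ends with Xu's lemma.

It is well known that $P_K(I-sB)$ is a strict contraction for $0<s<2\kappa/\mu^2$. Verma [2] and Noor [3] used estimates of this kind to prove convergence of other projection schemes. Saeidi [4] pointed out that $\mathrm{VI}(K,B)$ is consequently a single point, which limits the generality of many common solution theorems.

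The closest earlier simplifications we know are those of Agarwal, Soori and O'Regan [5, 6], for related schemes. They follow the original proof until it reaches a limit of the form $\|By_n-Bp\|\to0$, and then conclude from $\|Bx-By\|\ge\kappa\|x-y\|$. Applied to [1], this method retains the chain (3.2)–(3.25) of that paper, including Suzuki's lemma and conditions (C4) and (C5).

In this paper we apply the known contraction estimate at the start, which makes that chain unnecessary as well. Theorem 3.1 gives Ali's conclusion under (C1) and (C3′) alone, for any monotone $G$. Its proof uses no asymptotic regularity, no weak convergence, and none of the lemmas of [1]. Theorem 3.2 then determines exactly which parameters allowed by (C3) guarantee the conclusion.

## 2. Preliminaries

We use two elementary properties of the projection. It is nonexpansive, and a point $p\in K$ equals $P_Kx$ if and only if $\langle x-p,\eta-p\rangle\le0$ for all $\eta\in K$.

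For $s\ge0$ put

$$q(s):=\sqrt{\max\{0,\;1-2\kappa s+\mu^2s^2\}}. \tag{2.1}$$

This function is continuous, and $q(s)<1$ for $0<s<2\kappa/\mu^2$. The contraction estimate mentioned above is the following.

**Lemma 2.1** (cf. [2–4]). *Let $B$ satisfy (1.1) and (1.2), and let $p\in\mathrm{VI}(K,B)$. Then*

$$\|P_K(y-sBy)-p\|\le q(s)\|y-p\|\quad\forall y\in K,\ s\ge0. \tag{2.2}$$

*Proof.* Since $\langle-sBp,\eta-p\rangle\le0$ for all $\eta\in K$, we have $p=P_K(p-sBp)$. By (1.1) and (1.2), $\langle By-Bp,y-p\rangle\ge\kappa\|y-p\|^2$. Hence

$$\|P_K(y-sBy)-p\|^2\le\|(y-p)-s(By-Bp)\|^2\le(1-2\kappa s+\mu^2s^2)\|y-p\|^2.\qquad\square$$

## 3. Main Results

The parameters are assumed to satisfy (1.5) throughout this section. As in [1], the results concern given sequences obeying (1.4). Under Ali's hypotheses on $G$, the existence and uniqueness of $y_n$ are classical [7, 8], but the proofs below do not use them.

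**Theorem 3.1.** *Let $G:K\times K\to\mathbb R$ be monotone, let $T_i:K\to H$, $i\ge1$, be nonexpansive, and let $B:K\to H$ be $\mu$-Lipschitzian and relaxed $(\lambda,\gamma)$-cocoercive. Suppose that $F\ne\emptyset$ and that $\{x_n\}$, $\{y_n\}$ satisfy (1.4). If (C1) and (C3′) hold, then $F$ is a single point, and $x_n\to P_Fu$ and $y_n\to P_Fu$ in norm.*

*Proof.* Fix any $p\in F$ and put $d_n:=\|x_n-p\|$. Monotonicity gives $G(y_n,p)\le-G(p,y_n)\le0$, so taking $\eta=p$ in (1.4) yields $\langle p-y_n,y_n-x_n\rangle\ge0$. Equivalently, $\|y_n-p\|^2\le\langle y_n-p,x_n-p\rangle$, whence the standard inequality

$$\|y_n-p\|\le d_n. \tag{3.1}$$

Since $T_i$ is nonexpansive and fixes $p$, (2.2) and (3.1) give

$$\|T_iP_K(y_n-s_nBy_n)-p\|\le q(s_n)\,d_n\quad\forall i\ge1. \tag{3.2}$$

In particular, the series in (1.4) converges absolutely. The coefficients defining $x_{n+1}$ are nonnegative and sum to $1$, so the triangle inequality gives

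$$d_{n+1}\le\alpha_n\|u-p\|+(1-\alpha_n)\bigl(1-\delta+\delta q(s_n)\bigr)d_n. \tag{3.3}$$

By (C3′), $\rho:=1-\delta+\delta\max_{[a,b]}q<1$. Thus

$$d_{n+1}\le\rho\,d_n+\alpha_n\|u-p\|. \tag{3.4}$$

By induction $d_n\le d_1+\|u-p\|/(1-\rho)$, so $L:=\limsup_nd_n$ is finite. Now (3.4) and (C1) give $L\le\rho L$, that is, $L=0$. Therefore $x_n\to p$, and $y_n\to p$ by (3.1). As $p\in F$ was arbitrary and limits are unique, $F=\{p\}$ and $p=P_Fu$. $\square$

This completes the proof of Ali's theorem under (C3′). We turn to the remaining parameters allowed by (C3), noting that (3.1)–(3.3) used neither (C1) nor (C3′).

Condition (C3) forces $\kappa\ge0$. If $\kappa>\mu$, then

$$\kappa\|x-y\|^2\le\langle Bx-By,x-y\rangle\le\mu\|x-y\|^2\quad\forall x,y\in K$$

forces $K=\{p\}$. In that case the left side of (3.2) vanishes, so (3.4) holds with $\rho=1-\delta$, and (C1) gives convergence for all step sizes. It remains to treat $0\le\kappa\le\mu$.

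**Theorem 3.2.** *Fix $\lambda,\gamma,\mu>0$ with $0\le\kappa\le\mu$, and fix parameters satisfying (1.5) and (C3). Define*

$$t_1:=1,\qquad t_{n+1}:=\alpha_n+(1-\alpha_n)\bigl(1-\delta+\delta q(s_n)\bigr)t_n. \tag{3.5}$$

*Call $(H,K,G,\{T_i\},B)$ admissible if $G$ is monotone, each $T_i$ is nonexpansive, and (1.1)–(1.3) hold. For admissible data, all sequences satisfying (1.4) obey*

$$\|y_n-p\|\le\|x_n-p\|\le t_n\max\{\|u-p\|,\|x_1-p\|\}\quad\forall p\in F. \tag{3.6}$$

*These sequences converge strongly to $P_Fu$ for all admissible data and all $x_1,u$ if and only if $t_n\to0$. The equivalence remains true when $G$ is required to satisfy all the hypotheses of [1].*

*Proof.* Inequality (3.6) follows from (3.1) and (3.3) by induction. If $t_n\to0$, both sequences converge to every $p\in F$. Hence $F$ is a single point and the limit is $P_Fu$.

For the converse, take $H=K=\mathbb R^2$, a unit vector $e$, and

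$$G=0,\qquad T_iz=\|z\|e,\qquad B=\begin{pmatrix}\kappa&-\nu\\ \nu&\kappa\end{pmatrix},\quad\nu:=\sqrt{\mu^2-\kappa^2}. \tag{3.7}$$

Each $T_i$ is nonexpansive and fixes $0$, and $G$ satisfies all the hypotheses of [1]. The linear map $B$ satisfies (1.1) and (1.2), because

$$\|Bz\|=\mu\|z\|,\qquad\langle Bz,z\rangle=\kappa\|z\|^2=-\lambda\|Bz\|^2+\gamma\|z\|^2.$$

These identities also give $\|z-sBz\|=q(s)\|z\|$ and $\mathrm{VI}(K,B)=\ker B=\{0\}$. Thus $F=\{0\}$.

Choose $x_1=u=e$. The first line of (1.4) says that $y_n=x_n$, and the second becomes

$$x_{n+1}=\alpha_ne+(1-\alpha_n)\bigl[(1-\delta)x_n+\delta q(s_n)\|x_n\|e\bigr].$$

By induction $x_n=t_ne$. So $x_n\to P_Fu=0$ only if $t_n\to0$. $\square$

Scaled rotations such as $B$ in (3.7) are standard extremal examples for monotone operators. Optimal bounds given by scalar recursions also appear in [9], for the Halpern iteration of a single Lipschitz map.

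**Corollary 3.3.** *Let $0\le\kappa\le\mu$, and let $s_n\equiv0$ or $s_n\equiv2\kappa/\mu^2$. There are data and parameters satisfying every hypothesis of [1, Theorem 3.1] for which neither $\{x_n\}$ nor $\{y_n\}$ converges to $P_Fu$.*

*Proof.* Use (3.7) with $x_1=u=e$, any $\delta\in(0,1)$, and

$$r_n=1,\qquad\alpha_n=\frac1{n+1},\qquad\sigma_{i,n}=2^{-i}(1-\alpha_n).$$

Conditions (C1)–(C5) hold. Since $q(s_n)=1$, (3.5) gives $t_n\equiv1$. Hence $x_n=y_n=e$ for all $n$, while $P_Fu=0$. $\square$

*Remark 3.4.* Finite families, as in [1, Corollary 3.2], are covered under (C1) and (C3′) by taking $T_i=T_N$ and $\sigma_{i,n}=0$ for $i>N$. Corollary 3.3 of [1], which involves no operator $B$, is a separate statement, since $B=0$ violates (1.2) unless $K$ is a point. We make no claim about it.

*Remark 3.5.* For the model choice $\alpha_n=1/(n+1)$ of [1], Theorem 3.2 yields explicit rates. Assume $0<\kappa\le\mu$ and $0<s_n<2\kappa/\mu^2$, and put $c_n:=\delta(1-q(s_n))$. Then (3.5) reads $(n+1)t_{n+1}=1+(1-c_n)\,nt_n$, and induction gives

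$$t_n\le\frac1{n\min_{k\le n}c_k}. \tag{3.8}$$

Under (C3′) the error is therefore $O(1/n)$. For $s_n=\kappa/(\mu^2\sqrt n)$, which satisfies (C3) but not (C3′), we have

$$c_n\ge\frac\delta2\bigl(1-q(s_n)^2\bigr)\ge\frac{\delta\kappa^2}{2\mu^2\sqrt n},$$

so the scheme still converges, with error $O(1/\sqrt n)$.
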